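\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\hbeta}{\hat{\bm\beta}}
\newcommand{\tbeta}{\tilde{\bm\beta}}
\newcommand{\cbeta}{\check{\bm\beta}}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\X}{\mathbf X}
\newcommand{\Q}{\mathbf Q}
\newcommand{\V}{\mathbf V}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\bf Sharp Batch Limits for Cumulative Updating\\[4pt] in Multiplicative Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
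The original theory of the cumulative estimating equation (CEE) estimator, and of its bias-reduced version (CUEE), allows $b=O(n^j)$ data batches of size $n$ with $j<1/3$. Wang, Zhang and Sun (2022) gave this restriction as a reason to prefer renewable estimation for multiplicative regression under the least product relative error criterion. We determine how far the restriction can be relaxed in that model. Suppose that the observations are independent and identically distributed, the error $\epsilon$ is nondegenerate and independent of the covariates, and the covariates, $\epsilon$ and $1/\epsilon$ have moments of all orders. Let $n\to\infty$, with $b$ at most polynomial in $n$. The CEE estimator has the limit distribution of the full-data estimator if $b=o(n^3)$, and this condition is necessary unless an explicit skewness vector vanishes. The CUEE estimator has that limit if and only if $b=o(n^2)$, so the bias reduction is harmful. A change of its expansion point raises the limit to $b=o(n^{11})$, which is again sharp when the skewness vector is nonzero. For fixed $n$, symmetric log errors and square-integrable covariates, the CEE estimator is asymptotically normal at the parametric rate if $\E(\epsilon\log^2\epsilon)<\infty$. This condition cannot be weakened in general, and it covers errors for which the full-data estimator loses the parametric rate.
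\end{abstract}

\section{Introduction}

An online updating method replaces each batch of a data stream by a small summary. Every replacement introduces an error, and these errors may limit the number $b$ of batches of size $n$ that can be combined. Several authors have studied this limit. \cite{LX} proposed to weight the batch estimators by their Hessians, and justified the method for $b=O(n^j)$ with $j<1/3$. \cite{Sch} wrote it recursively as the cumulative estimating equation (CEE) estimator. To reduce its bias, they also introduced the cumulatively updated estimating equation (CUEE) estimator, under the same restriction. \cite{ZDW} and \cite{RN} analysed plain averaging of smooth M-estimators, where a bias of order $1/n$ leads to the condition $b=o(n)$. \cite{ZS} obtained the range $j<1$ for a combination rule close to the CEE. \cite{HH} squared the bias by a Newton step, which takes a second pass over the data. \cite{LS} developed renewable estimation in order to avoid restrictions on $b$. More recently, \cite{LCC} showed that batches of polylogarithmic size suffice for a variational Bayes recursion, and \cite{Gao} removed a batch-number restriction from the renewable lasso.

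Positive responses are naturally described by a multiplicative regression model. \cite{C10} estimated its parameters from absolute relative errors, and \cite{C16} introduced the smooth least product relative error (LPRE) criterion. \cite{WZS} constructed a renewable LPRE estimator for streaming data and compared it with the CEE and CUEE estimators. Both competitors undercovered when the batches were small, and this was taken as evidence that they have no valid limit distribution outside the range $j<1/3$. The tables of that paper also contain two features that this explanation does not account for. The CEE estimator remains as precise as the full-data estimator, while the CUEE estimator becomes much more variable without becoming biased.

We find the exact limits, by proving expansions that give upper and lower bounds together. The first three results below assume independent and identically distributed data, errors independent of the covariates, moments of all orders, and $n\to\infty$. The second and third also take $b$ at most polynomial in $n$. First, the usual $1/n$ bias of the CEE estimator vanishes under the LPRE criterion, even for skewed errors. We compute the bias of order $n^{-2}$. The estimator tolerates $b=o(n^3)$ batches, and no more when this bias is nonzero. Second, the CUEE estimator tolerates exactly $b=o(n^2)$ batches, even for symmetric log errors. Its expansion point keeps about half of its weight on the first batch, and at $b\asymp n^2$ a cubic polynomial of a normal vector enters the limit. Third, expanding at the current CEE estimate gives the exponent $11$, and repeating this device $h$ times gives $4\cdot3^h-1$. These exponents are sharp whenever the exponent $3$ is attained through a nonzero $n^{-2}$ bias. Fourth, for fixed $n$ and symmetric log errors, we find the moment condition under which the CEE estimator has the parametric rate. It is about half of what the full-data estimator needs. That splitting a sample can improve a rate was observed in cube-root problems by \cite{SLS} and \cite{BDS}; the mechanism here is different. To our knowledge, no sharp batch limit was previously known for either estimator in this model.

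Section 2 sets up the model, and Section 3 puts the estimators in a common form. The theorems are stated in Section 4 and compared with the published simulations in Section 5. Section 6 lists open questions. The Appendix contains the proofs.

\section{Model and Notations}

We observe
\begin{align*}
Y_i=\exp(\bbeta_t^T\X_i)\epsilon_i,
\end{align*}
where $\X_i\in\mathbb R^p$ has first component $1$, $\epsilon_i>0$, and $p$ is fixed. The data arrive in batches $\D_1,\D_2,\ldots$ of a common size $n$, and $N_b=nb$. The LPRE criterion of the $k$th batch is
\begin{align*}
\ell_k(\bbeta)=\sum_{i\in\D_k}\left\{Y_i\exp(-\bbeta^T\X_i)+Y_i^{-1}\exp(\bbeta^T\X_i)-2\right\}.
\end{align*}
Write $\mathbf S_k=\nabla\ell_k$ and $\Q_k=\nabla^2\ell_k$. Thus $\Q_k$ is positive semidefinite; \cite{WZS} define it with the opposite sign. Let
\begin{align*}
\mathbf C_k(\bbeta)=\sum_{i\in\D_k}\left\{Y_i^{-1}\exp(\bbeta^T\X_i)-Y_i\exp(-\bbeta^T\X_i)\right\}^2\X_i\X_i^T.
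\end{align*}
The batch estimator $\hbeta_k$ minimizes $\ell_k$, and the full-data estimator $\hbeta_b^*$ minimizes $\ell_1+\cdots+\ell_b$.

If a design has deficient rank, we take the minimizer of least norm. The fitted values are unique, so this choice does not affect $\Q_k(\hbeta_k)$, $\Q_k(\hbeta_k)\hbeta_k$ or $\mathbf C_k(\hbeta_k)$. Inverses are understood in the Moore--Penrose sense until the cumulative design has full rank.

\section{Methods}

\subsection{Sequential Updating Methods}

Choose for each batch an expansion point $\cbeta_k$, computed from $\D_1,\ldots,\D_k$. Linearizing $\mathbf S_k$ at $\cbeta_k$ and solving the summed equation gives
\begin{align}\label{est}
\tbeta_b=\tilde\Q_b^{-1}\sum_{k=1}^b\left\{\Q_k(\cbeta_k)\cbeta_k-\mathbf S_k(\cbeta_k)\right\},\qquad \tilde\Q_b=\sum_{k=1}^b\Q_k(\cbeta_k).
\end{align}
Its usual variance estimator is
\begin{align}\label{var}
\tilde\V_b=\tilde\Q_b^{-1}\left\{\sum_{k=1}^b\mathbf C_k(\cbeta_k)\right\}\tilde\Q_b^{-1}.
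\end{align}
The CEE estimator $\tbeta_b^{cee}$ is (\ref{est}) with $\cbeta_k=\hbeta_k$. The CUEE estimator $\tbeta_b^{cuee}$ is (\ref{est}) with the intermediary estimator of \cite{Sch},
\begin{align}\label{inter}
\cbeta_k=\left\{\tilde\Q_{k-1}+\Q_k(\hbeta_k)\right\}^{-1}\left\{\sum_{l=1}^{k-1}\Q_l(\cbeta_l)\cbeta_l+\Q_k(\hbeta_k)\hbeta_k\right\},\qquad \tilde\Q_0=\mathbf 0.
\end{align}
The renewable estimator is the implicit member of this family, with $\cbeta_k=\tbeta_k$.

\subsection{Layered Updating}

\cite{WZS} describe the expansion point of the CUEE as a CEE estimator. Formula (\ref{inter}) resembles the CEE recursion, but it averages all earlier intermediary estimators where the CEE uses only the latest estimate. We therefore study the literal reading as well. Put $\tbeta_b^{(0)}=\tbeta_b^{cee}$. For $h\ge1$, let $\tbeta_b^{(h)}$ be (\ref{est}) with
\begin{align*}
\cbeta_k=\tbeta_k^{(h-1)}.
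\end{align*}
The literal reading is $h=1$. Each layer stores one more matrix and one more vector, and no batch is revisited after it has been released.

\section{Theoretical Properties}

We use the following conditions.

\medskip
\noindent{\bf (C.1)} The pairs $(\X_i,\epsilon_i)$ are independent copies of $(\X,\epsilon)$, $\X$ is independent of $\epsilon$, and $\bSigma=\E(\X\X^T)$ is finite and positive definite.

\noindent{\bf (C.2)} The variables $\|\X\|$, $\epsilon$ and $\epsilon^{-1}$ have finite moments of all orders.

\noindent{\bf (C.3)} $\E(\epsilon-\epsilon^{-1})=0$ and $\Prob(\epsilon=1)<1$.
\medskip

The equality in (C.3) identifies the intercept, as in \cite{C16}. The three conditions hold for both error distributions of \cite{WZS}, with the covariates of their Cases 1, 2 and 4. We call the errors \emph{symmetric} if $\epsilon$ and $\epsilon^{-1}$ have the same distribution.

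\subsection{Growing Batch Size}

Define
\begin{gather*}
\mu=\E(\epsilon+\epsilon^{-1}),\qquad s=(\epsilon-\epsilon^{-1})/\mu,\qquad c=(\epsilon+\epsilon^{-1})/\mu,\\
\sigma^2=\E(s^2),\qquad \kappa=\E(s^3),\qquad \nu=\E(sc),\qquad \V=\sigma^2\bSigma^{-1}.
\end{gather*}
The full-data estimator satisfies $\sqrt{N_b}(\hbeta_b^*-\bbeta_t)\tod N(\mathbf 0,\V)$. We say that an estimator \emph{matches the full data} if it has this same limit. With $\X'$ an independent copy of $\X$, put
\begin{align*}
\mathbf v_1=\bSigma^{-1}\E\{\X(\X^T\bSigma^{-1}\X)^2\},\qquad \mathbf v_2=\bSigma^{-1}\E\{\X(\X^T\bSigma^{-1}\X')^3\}.
\end{align*}
The results are expressed through a skewness vector and a cubic map:
\begin{align}\label{Delta}
\bDelta=\kappa\left(\tfrac13\mathbf v_2-\tfrac12\mathbf v_1\right)+\sigma^2\nu(2\mathbf v_1-\mathbf v_2),\qquad
\Psi(a)=\tfrac13\bSigma^{-1}\E\{\X(\X^Ta)^3\}.
\end{align}
Since $a^T\bSigma\Psi(a)=\E(\X^Ta)^4/3$, the map $\Psi$ vanishes only at the origin.

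We begin with the CEE estimator.

\begin{theorem}\label{th1}
Suppose that (C.1)--(C.3) hold and $n\to\infty$, and let $b=b_n\ge1$ be arbitrary. Then $N_b\tilde\V_b\toP\V$ for the CEE estimator, and
\begin{align}\label{cee}
\tbeta_b^{cee}-\hbeta_b^*=n^{-2}\bDelta+o_p(N_b^{-1/2}+n^{-2}).
\end{align}
\begin{itemize}
\item[(a)] The estimator matches the full data if $b=o(n^3)$. When $\bDelta\ne\mathbf 0$, it does so only if $b=o(n^3)$.
\item[(b)] If the errors are symmetric, it matches the full data for every sequence $b$.
\item[(c)] If $\bDelta=\mathbf 0$, then $\sigma^2\nu=t\kappa$ for some $t\in[1/6,1/4]$. In particular, if $\epsilon$ equals $2$ with probability $5/14$ and $2/3$ otherwise, then $\bDelta\ne\mathbf 0$ for every covariate distribution allowed by the conditions.
\end{itemize}
\end{theorem}

The exponent $3$ comes from a special property of the criterion. As a function of the log residual, the LPRE loss is $\rho(x)=2\cosh x-2$, so $\rho'''=\rho'$. The condition $\E\rho'(\log\epsilon)=0$ that identifies the parameter therefore also removes the mean of the quadratic linearization error. One might expect the CUEE estimator to do still better. The next theorem shows that it does worse.

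\begin{theorem}\label{th2}
Suppose that (C.1)--(C.3) hold, $n\to\infty$, and $b\le n^K$ for a fixed $K$. Let $\mathbf Z$ and $\mathbf Z'$ be independent $N(\mathbf 0,\V)$ vectors, and let $\omega=\pi^2/3-3$. Then $N_b\tilde\V_b\toP\V$ for the CUEE estimator, and the following hold.
\begin{itemize}
\item[(a)] If $b/n^2\to\lambda\in[0,\infty)$, then $\sqrt{N_b}(\tbeta_b^{cuee}-\bbeta_t)\tod\mathbf Z+\lambda^{1/2}\omega^{3/2}\Psi(\mathbf Z')$.
\item[(b)] If $b/n^2\to\infty$, then $n^{3/2}(\tbeta_b^{cuee}-\bbeta_t)\tod\omega^{3/2}\Psi(\mathbf Z')$.
\item[(c)] The estimator matches the full data if and only if $b=o(n^2)$. The Wald interval for any nonzero linear combination of the coefficients has limiting coverage below its nominal level in (a) when $\lambda>0$, and limiting coverage zero in (b).
\end{itemize}
\end{theorem}

The proof shows that (\ref{inter}) is a recursion with gains $k^{-2}$, which are summable. To first order, the expansion point settles at
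\begin{align*}
\tfrac12\hbeta_1+\tfrac16\hbeta_2+\tfrac1{12}\hbeta_3+\cdots=\sum_{k\ge1}\frac{\hbeta_k}{k(k+1)}.
\end{align*}
Its error stays of order $n^{-1/2}$, and the Newton step (\ref{est}) cubes this error. The layered estimators cube the much smaller bias of the preceding layer.

\begin{theorem}\label{th3}
Suppose that (C.1)--(C.3) hold, $n\to\infty$, and $b\le n^K$ for a fixed $K$. Put $d_h=2\cdot3^h$, $\bDelta_0=\bDelta$ and $\bDelta_h=\Psi(\bDelta_{h-1})$. For each fixed $h\ge1$, the $h$th layer satisfies $N_b\tilde\V_b\toP\V$ and
\begin{align*}
\tbeta_b^{(h)}-\hbeta_b^*=n^{-d_h}\bDelta_h+o_p(N_b^{-1/2}+n^{-d_h}).
\end{align*}
Hence $\tbeta_b^{(h)}$ matches the full data if $b=o(n^{4\cdot3^h-1})$. When $\bDelta\ne\mathbf 0$, this condition is also necessary.
\end{theorem}

The exponents for $h=1,2,3$ are $11$, $35$ and $107$. Every polynomial number of batches can thus be handled by finitely many layers, but no fixed number of layers removes the restriction when $\bDelta\neq\mathbf 0$.

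\subsection{Fixed Batch Size}

Now fix $n$ and let $b\to\infty$. The estimator (\ref{var}) uses residuals within batches and need not be consistent in this regime. For instance, its CEE version is zero when each batch is fitted exactly. We replace it by the between-batch sandwich
\begin{align*}
\hat\V_b=\tilde\Q_b^{-1}\left(\sum_{k=1}^b\hat{\mathbf F}_k\hat{\mathbf F}_k^T\right)\tilde\Q_b^{-1},\qquad \hat{\mathbf F}_k=\Q_k(\hbeta_k)(\hbeta_k-\tbeta_k^{cee}),
\end{align*}
which can also be updated online. Write $\hat\Q_k=\Q_k(\hbeta_k)$ and $\mathbf F_k=\hat\Q_k(\hbeta_k-\bbeta_t)$.

\begin{theorem}\label{th4}
Suppose that (C.1) holds, the errors are symmetric, and $\E(\epsilon^{1/2})<\infty$. Fix $n\ge1$ and let $b\to\infty$.
\begin{itemize}
\item[(a)] If $\E(\epsilon\log^2\epsilon)<\infty$, then
\begin{align*}
\sqrt{N_b}(\tbeta_b^{cee}-\bbeta_t)\tod N(\mathbf 0,\V_n),\qquad \V_n=n(\E\hat\Q_1)^{-1}\E(\mathbf F_1\mathbf F_1^T)(\E\hat\Q_1)^{-1}.
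\end{align*}
If also $\E\|\X\|^4<\infty$, then $N_b\hat\V_b\toP\V_n$.
\item[(b)] Suppose that $\X_1$ lies in the convex hull of $\X_2,\ldots,\X_n$ with positive probability. If $\sqrt{N_b}(\tbeta_b^{cee}-\bbeta_t)=O_p(1)$, then $\E(\epsilon\log^2\epsilon)<\infty$.
\item[(c)] If $\E(\epsilon)<\infty$ and $\E(\epsilon^2)=\infty$, then $\sqrt{N_b}(\hbeta_b^*-\bbeta_t)$ is not $O_p(1)$.
\end{itemize}
\end{theorem}

The hull condition holds if $n\ge2$ and $\X$ has an atom, or if $n\ge p+1$ and the nonconstant covariates have a joint density. As an example, take symmetric errors with $\Prob(|\log\epsilon|>x)=\exp(-\alpha x)$ and $1<\alpha\le2$. The CEE estimator then has the parametric rate and the full-data estimator does not. So agreement with the full-data estimator is not the best that an online method can achieve.

Symmetry does not rescue the CUEE estimator.

\begin{theorem}\label{th5}
Suppose that (C.1)--(C.3) hold and that $\E\exp(\tau\|\X\|)<\infty$ for all $\tau>0$. Fix $n\ge p$. With positive probability, $\tbeta_b^{cuee}$ converges as $b\to\infty$ to a limit different from $\bbeta_t$. In particular, it is inconsistent.
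\end{theorem}

\section{Comparison with the Published Simulations}

Case 1 of \cite{WZS} has $p=5$ and centered normal covariates. After standardizing them, Stein's identity shows that each slope component of $\Psi(a)$ is $a_j\|a\|^2$. For a standard normal vector $\mathbf G\in\mathbb R^p$ we have $\E(G_j^2\|\mathbf G\|^4)=(p+2)(p+4)$. For any slope, the standard deviation of the limit in Theorem \ref{th2}(a) is therefore that of the full-data limit multiplied by
\begin{align}\label{ratio}
\left\{1+(p+2)(p+4)\,\omega^3\sigma^4\lambda\right\}^{1/2}.
\end{align}
Here $\sigma^2\approx1.175$ when $\log\epsilon$ is standard normal, and $\sigma^2\approx0.885$ when it is uniform on $(-2,2)$. Table 1 sets (\ref{ratio}), with $\lambda=b/n^2$, beside the ratios of sampling standard errors in Tables 2, 4, 6 and 8 of that paper. We ran no new simulations.

\begin{center}
{\bf Table 1}. Standard error of the first slope relative to the full-data estimator.\\[6pt]
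\small
\begin{tabular}{llcccc}
\hline
 & $(n,b)$ & $(1000,100)$ & $(200,500)$ & $(100,1000)$ & $(50,2000)$\\
$\log\epsilon$ & $b/n^2$ & 0.0001 & 0.0125 & 0.1 & 0.8\\
\hline
Normal & CUEE, formula (\ref{ratio}) & 1.00 & 1.01 & 1.10 & 1.64\\
 & CUEE, reported & 1.00 & 1.01 & 1.10 & 1.34\\
 & CEE, reported & 1.00 & 1.00 & 0.99 & 0.99\\
\hline
Uniform & CUEE, formula (\ref{ratio}) & 1.00 & 1.01 & 1.06 & 1.40\\
 & CUEE, reported & 1.00 & 1.00 & 1.09 & 1.28\\
 & CEE, reported & 1.00 & 1.00 & 1.00 & 1.01\\
\hline
\end{tabular}
\end{center}

The formula has no fitted constant. It locates the onset of the loss of precision, although it overstates the loss at $n=50$. This suggests that the reported CUEE was computed with (\ref{inter}), which we cannot confirm without the code. Both error distributions are symmetric, and the CEE ratios stay near one, in line with Theorem \ref{th1}(b). The reported undercoverage of the CEE estimator points to its variance estimator. For normal log errors and $n=50$, the mean estimated standard error is $3.43\times10^{-3}$, against a sampling standard error of $4.04\times10^{-3}$.

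\section{Concluding Remarks}

Under our conditions, the exponent $1/3$ can be raised to $3$ for the CEE estimator, to $2$ for the CUEE estimator, and to $11$ when the CEE estimate is the expansion point. None of these exponents can be raised further over the class of distributions considered.

Several cases remain open. First, condition (C.2) excludes the $t_5$ covariates of Case 3 in \cite{WZS}, although Theorem \ref{th4} covers them. With finitely many moments, the exponents may depend on the tails. Second, for asymmetric errors with $\bDelta=\mathbf 0$, Theorems \ref{th1} and \ref{th3} give sufficient conditions only. Third, we have treated batches of equal size and a fixed dimension.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Except in Lemma \ref{le2} and the proof of Theorem \ref{th4}, conditions (C.1)--(C.3) are in force and $\bSigma=I$. This loses no generality, because the estimators, $\bDelta$ and $\Psi$ are equivariant under $\X\mapsto\bSigma^{-1/2}\X$. After this change, $w^T\X=1$ for a fixed vector $w$.

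For $a\in\mathbb R^p$ write $u_i=\X_i^Ta$, and define
\begin{align*}
g_k(a)&=-\frac{\mathbf S_k(\bbeta_t+a)}{n\mu}=\frac1n\sum_{i\in\D_k}\X_i(s_i\cosh u_i-c_i\sinh u_i),\\
H_k(a)&=\frac{\Q_k(\bbeta_t+a)}{n\mu}=\frac1n\sum_{i\in\D_k}\X_i\X_i^T(c_i\cosh u_i-s_i\sinh u_i),
\end{align*}
and $\Gamma_k(a)=\mathbf C_k(\bbeta_t+a)/(n\mu^2)$. Since $x+x^{-1}\ge2$ for $x>0$,
\begin{align}\label{convex}
H_k(a)\succeq J_k:=\frac2{n\mu}\sum_{i\in\D_k}\X_i\X_i^T\quad\text{for every }a.
\end{align}
Let $z_k=g_k(0)$, $\delta_k=\hbeta_k-\bbeta_t$, $a_k=\cbeta_k-\bbeta_t$ and $\theta_b=\tbeta_b-\bbeta_t$. The linearization error is
\begin{align}\label{R}
R_k(a):=H_k(a)a+g_k(a)-z_k=\frac1n\sum_{i\in\D_k}\X_i\{c_i\phi(u_i)-s_i\psi(u_i)\},
\end{align}
where $\phi(u)=u\cosh u-\sinh u$ and $\psi(u)=u\sinh u-\cosh u+1$. Let $\bar z_b$, $\bar H_b$, $\bar\Gamma_b$ and $\bar R_b$ be the averages over $k\le b$ of $z_k$, $H_k(a_k)$, $\Gamma_k(a_k)$ and $R_k(a_k)$. Once the cumulative design has full rank, (\ref{est}) and (\ref{var}) become
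\begin{align}\label{id}
\theta_b=\bar H_b^{-1}(\bar z_b+\bar R_b),\qquad N_b\tilde\V_b=\bar H_b^{-1}\bar\Gamma_b\bar H_b^{-1}.
\end{align}
We also need $D_k=H_k(0)-I$ and the tensors
\begin{align*}
M=\E(\X^{\otimes4}),\qquad T_k=\frac1n\sum_{i\in\D_k}s_i\X_i^{\otimes3},\qquad U_k=\frac1n\sum_{i\in\D_k}c_i\X_i^{\otimes4}-M.
\end{align*}
Square brackets denote contraction with vectors, so that $\Psi(a)=M[a,a,a]/3$. Because $\E s=0$ and $\E c=1$, the entries of $z_k$, $D_k$, $T_k$ and $U_k$ are averages of $n$ independent centered variables. By Rosenthal's inequality, their $L^q$ norms are $O(n^{-1/2})$ for every $q$.

We borrow the notation of stochastic domination from \cite{EKY}. Write $\xi\prec\rho$, or $\xi=O_\prec(\rho)$, if for all $\eta,L>0$,
\begin{align*}
\Prob(\|\xi\|>n^\eta\rho)\le n^{-L}\quad\text{for }n\ge n_0(\eta,L),
\end{align*}
where $n_0$ does not depend on the batch indices. Such bounds can be multiplied, they absorb powers of $\log n$, and they hold simultaneously over $k\le n^K$ by a union bound. For deterministic $\rho$, Markov's inequality gives $\xi\prec\rho$ if $\|\xi\|_{L^q}=O(n^\eta\rho)$ for all $q$ and $\eta$. The Cauchy--Schwarz inequality gives the converse when $\rho$ is a power of $n$ and every moment of $\xi$ is at most polynomial in $n$. We call an event \emph{overwhelming} if its complement has probability $O(n^{-L})$ for all $L$.

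\begin{lemma}\label{le1}
There are variables $\Lambda_k\prec1$ such that, for all $\|a\|\le n^{-1/4}$,
\begin{align}
\|H_k(a)-I\|+\|\Gamma_k(a)-\sigma^2I\|&\le\Lambda_k(n^{-1/2}+\|a\|),\label{H}\\
\left\|R_k(a)-\tfrac13(M+U_k)[a,a,a]+\tfrac12T_k[a,a]\right\|&\le\Lambda_k(n^{-1/2}+\|a\|)\|a\|^4.\label{Rexp}
\end{align}
Moreover,
\begin{align}\label{delta}
\delta_k=z_k-D_kz_k+O_\prec(n^{-3/2}).
\end{align}
\end{lemma}

\noindent{\bf Proof.} We have $|s_i|\le c_i$ and $\max_{i\in\D_k}(\|\X_i\|+c_i)\prec1$. On an overwhelming event, therefore, $|u_i|\le1$ for all $i\in\D_k$ and $\|a\|\le n^{-1/4}$. Both $D_k$ and $\Gamma_k(0)-\sigma^2I$ are $O_\prec(n^{-1/2})$, so the mean value theorem gives (\ref{H}).

For $|u|\le1$ we have $\phi(u)=u^3/3+O(|u|^5)$ and $\psi(u)=u^2/2+u^4/8+O(u^6)$. The quartic term in (\ref{R}) involves the centered average $n^{-1}\sum s_i\X_i^{\otimes5}\prec n^{-1/2}$. This proves (\ref{Rexp}).

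The event $J_k\succeq\mu^{-1}I$ is overwhelming. On it, (\ref{convex}) and the identity $z_k=\{\int_0^1H_k(t\delta_k)\,dt\}\delta_k$ give $\|\delta_k\|\le\mu\|z_k\|$. Hence $\delta_k\prec n^{-1/2}$, and Taylor's formula gives
\begin{align*}
0=g_k(\delta_k)=z_k-(I+D_k)\delta_k+\tfrac12T_k[\delta_k,\delta_k]+O_\prec(n^{-3/2}).
\end{align*}
Thus $\delta_k=z_k-D_k\delta_k+O_\prec(n^{-3/2})$. Substituting this relation into itself gives (\ref{delta}). \hfill$\Box$

\medskip
Applying (\ref{delta}) to the pooled sample, we obtain
\begin{align}\label{full}
\hbeta_b^*-\bbeta_t=\bar z_b+o_p(N_b^{-1/2}),\qquad \sqrt{N_b}\,\bar z_b\tod N(\mathbf 0,\V).
\end{align}

The next lemma is deterministic and uses only the presence of an intercept.

\begin{lemma}\label{le2}
In one batch, let $e_i=\log\epsilon_i$, $r_i=e_i-\X_i^T(\hbeta_k-\bbeta_t)$, $W=(\sum_{i,j}\epsilon_i/\epsilon_j)^{1/2}$ and $x_*=\max_i\|\X_i\|$. Then $\sum_i\cosh r_i\le W$, and
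\begin{align*}
\|\hat\Q_k\|\le2Wx_*^2,\qquad \|\mathbf C_k(\hbeta_k)\|\le4W^2x_*^2,\qquad \|\mathbf F_k\|\le2Wx_*\left\{2\max_i|e_i|+\log(2n)\right\}.
\end{align*}
\end{lemma}

\noindent{\bf Proof.} Compare $\hbeta_k$ with the vectors that differ from $\bbeta_t$ only in the intercept. This gives
\begin{align*}
\sum_i\cosh r_i\le\min_t\sum_i\cosh(e_i-t)=\Big(\sum_i\epsilon_i\sum_j\epsilon_j^{-1}\Big)^{1/2}=W.
\end{align*}
In particular, $|r_i|\le\log(2W)\le\max_j|e_j|+\log(2n)$. The three bounds follow from $\hat\Q_k=2\sum\X_i\X_i^T\cosh r_i$, $\mathbf C_k(\hbeta_k)=4\sum\X_i\X_i^T\sinh^2r_i$ and $\mathbf F_k=2\sum\X_i(e_i-r_i)\cosh r_i$. \hfill$\Box$

\begin{lemma}\label{le3}
Suppose that $a_k$ is a function of $\D_1,\ldots,\D_k$ and that $a_k\prec n^{-1/2}$ for $k\le n^K$. Put $a_0=\theta_0=0$. Then, for $b\le n^K$,
\begin{align}\label{slow}
N_b\tilde\V_b-\V\prec n^{-1/2},\qquad \theta_b\prec n^{-1/2},\qquad \theta_b-\theta_{b-1}\prec n^{-1/2}/b.
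\end{align}
If in addition $a_k-a_{k-1}\prec n^{-1/2}/k$, then
\begin{align}\label{cubic}
\theta_b=\bar z_b+\frac1b\sum_{k=1}^b\Psi(a_k)+O_\prec\left\{n^{-1/2}\Big(N_b^{-1/2}+\frac1b\sum_{k=1}^b\|a_k\|^3\Big)\right\}.
\end{align}
\end{lemma}

\noindent{\bf Proof.} Lemma \ref{le1} gives $\bar H_b-I\prec n^{-1/2}$, $\bar\Gamma_b-\sigma^2I\prec n^{-1/2}$ and
\begin{align*}
R_k(a_k)=\Psi(a_k)-\tfrac12T_k[a_k,a_k]+O_\prec(n^{-1/2}\|a_k\|^3).
\end{align*}
The bounds (\ref{slow}) now follow from (\ref{id}) and from
\begin{align*}
b\bar H_b(\theta_b-\theta_{b-1})=z_b+R_b(a_b)-H_b(a_b)\theta_{b-1}.
\end{align*}
Since $\bar z_b\prec N_b^{-1/2}$, to prove (\ref{cubic}) it is enough to show that $b^{-1}\sum_kT_k[a_k,a_k]\prec n^{-1/2}N_b^{-1/2}$.

Replacing $a_k$ by $a_{k-1}$ changes the $k$th term by $O_\prec(n^{-3/2}/k)$. It changes the average by $O_\prec(n^{-3/2}/b)$, which is small enough. On an overwhelming event, the new terms all equal
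\begin{align*}
T_k[a_{k-1},a_{k-1}]\,\mathbf 1\{\|a_{k-1}\|\le n^{-1/4}\}.
\end{align*}
These are martingale differences, because $T_k$ is centered and independent of the past. Their $L^q$ norms are $O(n^{-1})$. By Burkholder's inequality, their average has $L^q$ norm $O(n^{-1}b^{-1/2})=O(n^{-1/2}N_b^{-1/2})$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}.} Here $a_k=\delta_k$. Substituting (\ref{delta}) into (\ref{Rexp}) gives $R_k(\delta_k)=P_k+O_\prec(n^{-5/2})$, where, with the index $k$ suppressed,
\begin{align*}
P=\tfrac13M[z,z,z]-\tfrac12T[z,z]-M[z,z,Dz]+\tfrac13U[z,z,z]+T[z,Dz].
\end{align*}
The expectation of a product of three centered averages is $n^{-2}$ times the corresponding moment of one observation. For four centered averages it is $n^{-2}$ times the sum, over the three pairings, of products of one-observation covariances, with an error $O(n^{-3})$. The one-observation covariances that we need are
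\begin{align*}
(z,z):\ \sigma^2I,\qquad (D,z):\ \nu\E(\X^{\otimes3}),\qquad (T,z):\ \sigma^2M,\qquad (U,z),\ (T,D):\ \nu\E(\X^{\otimes5}).
\end{align*}
Put $\mathbf v_3=\E\{\X\|\X\|^2(\X^T\X')\|\X'\|^2\}$. Up to errors $O(n^{-1})$, we obtain
\begin{gather*}
n^2\E M[z,z,z]=\kappa\mathbf v_2,\qquad n^2\E T[z,z]=\kappa\mathbf v_1,\qquad n^2\E U[z,z,z]=3\sigma^2\nu\mathbf v_1,\\
n^2\E M[z,z,Dz]=\sigma^2\nu(2\mathbf v_2+\mathbf v_3),\qquad n^2\E T[z,Dz]=\sigma^2\nu(\mathbf v_1+\mathbf v_2+\mathbf v_3).
\end{gather*}
The terms in $\mathbf v_3$ cancel, and $\E P=n^{-2}\bDelta+O(n^{-3})$.

By Lemma \ref{le2}, all moments of $H_k(\delta_k)$, $\Gamma_k(\delta_k)$ and $R_k(\delta_k)=\mathbf F_k/(n\mu)-z_k$ are at most polynomial in $n$. Hence, for all $q$ and $\eta>0$,
\begin{gather*}
\|R_k(\delta_k)-P_k\|_{L^q}=O(n^{-5/2+\eta}),\\
\|H_k(\delta_k)-I\|_{L^q}+\|\Gamma_k(\delta_k)-\sigma^2I\|_{L^q}=O(n^{-1/2+\eta}).
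\end{gather*}
By Minkowski's inequality, averages over any number of batches obey the same bounds. The $P_k$ are independent with $L^q$ norms $O(n^{-3/2})$, so their centered average has $L^q$ norm $O(n^{-1}N_b^{-1/2})$. From (\ref{id}) we conclude that $N_b\tilde\V_b\toP\V$ and that, uniformly in $b\ge1$,
\begin{align}\label{base}
\theta_b=\bar z_b+n^{-2}\bDelta+O_\prec\{n^{-1/2}(N_b^{-1/2}+n^{-2})\}.
\end{align}
With (\ref{full}), this proves (\ref{cee}).

(a) We have $\sqrt{N_b}\,n^{-2}=(b/n^3)^{1/2}$. If $b/n^3\to\lambda<\infty$, the limit of $\sqrt{N_b}\,\theta_b$ is $N(\lambda^{1/2}\bDelta,\V)$. If $b/n^3\to\infty$ and $\bDelta\ne\mathbf 0$, its norm diverges in probability. Passing to subsequences proves (a).

(b) Replacing every $\epsilon_i$ by $\epsilon_i^{-1}$ changes the signs of all $e_i$ and $r_i$, and hence the signs of $\mathbf F_k$, $z_k$ and $R_k(\delta_k)$. For symmetric errors, the independent vectors $R_k(\delta_k)$ are therefore centered. Their $L^2$ norms are $O(n^{-3/2+\eta})$, so $\bar R_b=o_p(N_b^{-1/2})$ for every sequence $b$. Now apply (\ref{id}).

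(c) Put $\gamma_1=w^T\mathbf v_1=\E\|\X\|^4>0$ and $\gamma_2=w^T\mathbf v_2=\sum_{j,l,m}\{\E(X_jX_lX_m)\}^2$, where the $X_j$ are the components of $\X$. These components are orthonormal in $L^2$. Bessel's inequality, applied to each product $X_jX_l$, gives $0\le\gamma_2\le\gamma_1$. Consequently,
\begin{align*}
w^T\bDelta=(2\gamma_1-\gamma_2)(\sigma^2\nu-t\kappa),\qquad t=\frac{\gamma_1/2-\gamma_2/3}{2\gamma_1-\gamma_2}\in[1/6,1/4].
\end{align*}
For the stated two-point distribution, direct calculation gives (C.3), $\mu=16/7$, $\kappa>0$ and $\sigma^2\nu/\kappa=15/128<1/6$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}.} Put $\hat H_k=H_k(\delta_k)$, $G_k=\sum_{l\le k}H_l(a_l)$ and $m_k=G_k^{-1}\sum_{l\le k}H_l(a_l)a_l$, with $G_0=0$ and $m_0=0$. When the first design has full rank, (\ref{inter}) is equivalent to
\begin{align}\label{rec}
\begin{split}
a_k-m_{k-1}&=(G_{k-1}+\hat H_k)^{-1}\hat H_k(\delta_k-m_{k-1}),\\
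m_k-m_{k-1}&=G_k^{-1}H_k(a_k)(a_k-m_{k-1}).
\end{split}
\end{align}
With $A_k=k(G_{k-1}+\hat H_k)^{-1}\hat H_k$ and $B_k=kG_k^{-1}H_k(a_k)A_k$, this reads
\begin{align}\label{gain}
a_k-m_{k-1}=k^{-1}A_k(\delta_k-m_{k-1}),\qquad m_k-m_{k-1}=k^{-2}B_k(\delta_k-m_{k-1}).
\end{align}

We first bound the expansion points. Let $\delta_*=\max_{k\le n^K}\|\delta_k\|\prec n^{-1/2}$. By Lemma \ref{le1}, it is overwhelming that $\delta_*\le n^{-2/5}$ and that $\|H_k(a)-I\|\le n^{-1/5}$ for all $k\le n^K$ and $\|a\|\le n^{-1/4}$. On this event, and for large $n$, we claim that
\begin{align*}
\|a_k\|\le3\exp(4)\delta_*,\qquad \|m_k\|+\delta_*\le\delta_*\prod_{l\le k}(1+2l^{-2})\le\exp(4)\delta_*.
\end{align*}
Assume the claim for all smaller indices. The earlier expansion points then have norm at most $n^{-1/4}$, so $\|A_k\|\le2$. The first equation of (\ref{gain}) gives the bound for $a_k$. It follows that $\|B_k\|\le2$, and the second equation gives the bound for $m_k$.

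Thus $a_k,m_k\prec n^{-1/2}$, and (\ref{H}) gives $A_k-I,\,B_k-I\prec n^{-1/2}$. By (\ref{gain}), $a_k-a_{k-1}\prec n^{-1/2}/k$, so all of Lemma \ref{le3} applies. By (\ref{gain}) and (\ref{delta}),
\begin{align*}
m_k=(1-k^{-2})m_{k-1}+k^{-2}\{z_k+O_\prec(n^{-1})\}.
\end{align*}
After multiplication by $k/(k+1)$, this recursion telescopes to
\begin{align*}
\frac k{k+1}m_k=\sum_{l=1}^k\frac{z_l}{l(l+1)}+O_\prec(n^{-1}).
\end{align*}
Regard the stream as infinite, and put $\zeta=\sum_{l\ge1}z_l/\{l(l+1)\}$. The part of this sum with $l>k$ has $L^q$ norm $O(n^{-1/2}/k)$. Hence
\begin{align*}
a_k=\zeta+O_\prec(n^{-1/2}/k+n^{-1}),\qquad \Psi(a_k)=\Psi(\zeta)+O_\prec(n^{-3/2}/k+n^{-2}).
\end{align*}
Inserting this into (\ref{cubic}) yields
\begin{align}\label{cuee}
\theta_b=\bar z_b+n^{-3/2}\Psi(\sqrt n\,\zeta)+O_\prec\{n^{-1/2}(N_b^{-1/2}+n^{-3/2})\}.
\end{align}

Both $\sqrt{N_b}\,\bar z_b$ and $\sqrt n\,\zeta$ are weighted sums of the independent vectors $s_i\X_i$, with weights tending uniformly to zero. Their covariance matrices are $\V$ and $\omega\V$, because $\sum_l\{l(l+1)\}^{-2}=\pi^2/3-3$. Their cross-covariance is $O(b^{-1/2})$. By Lindeberg's theorem, they converge in distribution to $\mathbf Z$ and $\omega^{1/2}\mathbf Z'$, jointly if $b\to\infty$. Parts (a) and (b) follow from (\ref{cuee}); joint convergence is not needed when $\lambda=0$.

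For $x\ne0$, the polynomial $x^T\Psi(\cdot)$ is positive at $x$. It is therefore not the zero polynomial, and $x^T\Psi(\mathbf Z')\ne0$ almost surely. A nonzero shift strictly lowers the probability that a centered normal variable lies in a given symmetric interval. Conditioning on $\mathbf Z'$ proves undercoverage in (a) when $\lambda>0$, and shows that the limit is not $N(\mathbf 0,\V)$. In (b), the length of the interval is $O_p(N_b^{-1/2})=o_p(n^{-3/2})$, so its coverage tends to zero. Passing to subsequences completes the proof of (c). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}.} Write $\theta_b^{(h)}=\tbeta_b^{(h)}-\bbeta_t$. We show by induction on $h$ that (\ref{slow}) holds for the $h$th layer and that, uniformly in $b\le n^K$,
\begin{align}\label{ind}
\theta_b^{(h)}=\bar z_b+n^{-d_h}\bDelta_h+O_\prec\{n^{-1/2}(N_b^{-1/2}+n^{-d_h})\}.
\end{align}
For $h=0$, use (\ref{base}) and the first part of Lemma \ref{le3}.

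Assume both statements for $h-1$, and put $t=n^{-d_{h-1}}\le n^{-2}$. The points $a_k=\theta_k^{(h-1)}$ satisfy both hypotheses of Lemma \ref{le3}. Also $a_k=t\bDelta_{h-1}+O_\prec(\rho_k)$, where $\rho_k=N_k^{-1/2}+n^{-1/2}t$. Since $\Psi$ is a homogeneous cubic,
\begin{align*}
\Psi(a_k)=t^3\bDelta_h+O_\prec(t^2\rho_k+\rho_k^3),\qquad \|a_k\|^3\prec t^3+\rho_k^3.
\end{align*}
We have $b^{-1}\sum_{k\le b}N_k^{-1/2}\le2N_b^{-1/2}$ and $b^{-1}\sum_{k\le b}N_k^{-3/2}\le3n^{-1}N_b^{-1/2}$. The average of $t^2\rho_k+\rho_k^3$ is therefore $O\{n^{-1/2}(N_b^{-1/2}+t^3)\}$. As $t^3=n^{-d_h}$, (\ref{cubic}) gives (\ref{ind}).

The expansion in the theorem follows from (\ref{ind}) and (\ref{full}). If $\bDelta\ne\mathbf 0$, then $\bDelta_h\ne\mathbf 0$, because $\Psi$ vanishes only at the origin. Finally, $N_bn^{-2d_h}=b/n^{4\cdot3^h-1}$, and we conclude as in Theorem \ref{th1}(a). \hfill$\Box$

\bigskip
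\noindent{\bf Proof of Theorem \ref{th4}.} We use the original coordinates and the notation of Lemma \ref{le2}. The pairs $(\hat\Q_k,\mathbf F_k)$ are independent and identically distributed. The sign change in the proof of Theorem \ref{th1}(b) shows that $\mathbf F_k$ is symmetric. The variable $W\le\sum_{i,j}(\epsilon_i/\epsilon_j)^{1/2}$ is integrable and independent of the covariates. Hence $\E\hat\Q_1$ is finite, $\E\hat\Q_1\succeq2n\bSigma$, and $\tilde\Q_b/b\to\E\hat\Q_1$ almost surely. For all large $b$,
\begin{align}\label{fixed}
\sqrt b\,(\tbeta_b^{cee}-\bbeta_t)=(\tilde\Q_b/b)^{-1}\,b^{-1/2}\sum_{k=1}^b\mathbf F_k.
\end{align}

(a) By symmetry and independence, $\E(\epsilon\log^2\epsilon)<\infty$ implies that $\E\{\epsilon_i\epsilon_j^{-1}(1+e_l^2)\}<\infty$ for all $i,j,l$. Lemma \ref{le2} gives $\E\|\mathbf F_1\|^2<\infty$, and the central limit theorem applies to (\ref{fixed}). The strong law also gives $\tbeta_k^{cee}\to\bbeta_t$ almost surely. If $\E\|\X\|^4<\infty$, then $\E\|\hat\Q_1\|^2<\infty$, so almost surely
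\begin{align*}
\frac1b\sum_{k=1}^b\|\hat{\mathbf F}_k-\mathbf F_k\|^2\le\frac1b\sum_{k=1}^b\|\hat\Q_k\|^2\|\tbeta_k^{cee}-\bbeta_t\|^2\to0.
\end{align*}
The Cauchy--Schwarz inequality and the strong law now give $N_b\hat\V_b\to\V_n$.

For (b) and (c) we use a classical converse of the central limit theorem. If $\xi_1,\xi_2,\ldots$ are independent copies of a symmetric variable, and $m^{-1/2}\sum_{i\le m}\xi_i$ is tight along a sequence $m\to\infty$, then $\E\xi_1^2<\infty$. Indeed, tightness gives a $t>0$ with $\{\E\cos(t\xi_1/\sqrt m)\}^m\ge1/2$ along the sequence. Thus $m\E\{1-\cos(t\xi_1/\sqrt m)\}\le\log2$ for large $m$, and Fatou's lemma applies.

(b) By (\ref{fixed}) and this converse, the first component $F$ of $\mathbf F_1$ has finite variance. Choose $L$ with $\Prob(|e_1|\le L)>0$. Consider the event that $|e_j|\le L$ for $2\le j\le n$ and that $\X_1=\sum_{j\ge2}\pi_j\X_j$ for some convex weights $\pi_j$. It has positive probability and is independent of $e_1$.

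On this event, let $e_1=t>0$. Below, $C$ and the implied constants depend only on $n$ and $L$. We have $W=O\{\exp(t/2)\}$, so $|r_i|\le t/2+C$ for all $i$. The fitted values satisfy the same linear relation as the covariates, and hence
\begin{align*}
r_1=t-\sum_{j\ge2}\pi_j(e_j-r_j)\ge t/2-C-L.
\end{align*}
The score equation for the intercept is $\sum_i\sinh r_i=0$. Therefore
\begin{align*}
\frac F2=t\cosh r_1+\sum_{j\ge2}e_j\cosh r_j-\sum_{i=1}^n\left(r_i\cosh r_i-\frac t2\sinh r_i\right).
\end{align*}
For $0\le x\le t/2+C$,
\begin{align*}
\left|x\cosh x-\tfrac t2\sinh x\right|\le|x-t/2|\exp(x)+1=O\{\exp(t/2)\}.
\end{align*}
The function inside the absolute value on the left is odd, so both sums in the expression for $F$ are $O\{\exp(t/2)\}$. For all large $t$, $F$ is thus at least a positive constant times $t\exp(t/2)$. Since $\E F^2<\infty$, we obtain $\E(\epsilon\log^2\epsilon)<\infty$.

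(c) Suppose that $\hbeta_b^*-\bbeta_t=O_p(N_b^{-1/2})$, and put $u_i=\X_i^T(\hbeta_b^*-\bbeta_t)$. Since $\E\|\X\|^2<\infty$, we have $\max_{i\le N_b}|u_i|\toP0$. The score equation for the intercept and the mean value theorem give
\begin{align*}
\Big|\sum_{i\le N_b}\sinh e_i\Big|\le\exp\left(\max_i|u_i|\right)\sum_{i\le N_b}|u_i|\cosh e_i=O_p(N_b^{1/2}).
\end{align*}
The converse above yields $\E\sinh^2e_1<\infty$, which contradicts $\E(\epsilon^2)=\infty$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th5}.} Choose $n$ points in the support of $\X$ that span $\mathbb R^p$, and a nonzero point $e^\circ$ in the support of $\log\epsilon$. Let $\D^\circ$ be the batch with these covariates and all log errors equal to $e^\circ$. Its batch estimator has error $a^\circ=e^\circ w\ne0$. Put $\rho=\|a^\circ\|$, and choose $\gamma\in(0,1/\mu)$ such that the matrix $J^\circ$ defined for $\D^\circ$ by (\ref{convex}) satisfies $J^\circ\succeq3\gamma I$. Define
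\begin{align*}
\xi_k=\|\hat H_k\delta_k\|+2\rho\|\hat H_k\|,\qquad \chi_k=\sup_{\|a\|\le2\rho}\|H_k(a)\|.
\end{align*}
By Lemma \ref{le2} and the exponential moments, these variables have moments of all orders.

Consider the event that, for all $k>k_0$,
\begin{align}\label{late}
\sum_{k_0<l\le k}J_l\succeq\gamma(k-2k_0)I,\qquad \xi_k\le\frac{\gamma\rho k}4,\qquad\text{and}\qquad \sum_{l>k_0}\frac{\xi_l\chi_l}{l^2}\le\frac{\gamma^2\rho}4.
\end{align}
The first requirement is automatic for $k\le2k_0$, and $\E J_l=(2/\mu)I$. By the strong law and Markov's inequality, the probability of (\ref{late}) tends to one as $k_0\to\infty$. Fix $k_0$ for which it is positive.

If the first $k_0$ batches all equal $\D^\circ$, then (\ref{rec}) gives $m_{k_0}=a^\circ$. The recursion is continuous in the data near this configuration, which lies in the support of the first $k_0$ batches. Hence the event
\begin{align}\label{early}
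\|m_{k_0}-a^\circ\|\le\rho/4,\qquad J_l\succeq2\gamma I\quad(l\le k_0)
\end{align}
has positive probability. It is independent of (\ref{late}).

On the intersection of (\ref{late}) and (\ref{early}), we have $\sum_{l\le k}J_l\succeq\gamma kI$ for all $k>k_0$. If $\|m_{k-1}-a^\circ\|\le\rho/2$, then (\ref{convex}) and (\ref{rec}) give, in turn,
\begin{align*}
\|a_k-m_{k-1}\|\le\frac{\xi_k}{\gamma k}\le\frac\rho4,\qquad \|a_k\|\le2\rho,\qquad \|m_k-m_{k-1}\|\le\frac{\xi_k\chi_k}{\gamma^2k^2}.
\end{align*}
By induction, $m_k$ stays within $\rho/2$ of $a^\circ$ and has summable increments. It therefore converges to some $m\ne0$. Since $\xi_k/k\to0$ almost surely, $a_k\to m$ as well.

On the ball of radius $2\rho$, the functions $H_k$ and $R_k$ have integrable envelopes and Lipschitz constants. The uniform strong law, (\ref{R}) and (\ref{id}) now give, almost surely on the intersection,
\begin{align*}
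\theta_b\to\left[\E\{\X\X^T\cosh(\X^Tm)\}\right]^{-1}\E\{\X\phi(\X^Tm)\},
\end{align*}
where the expectations are over a new covariate vector, with $m$ held fixed. Because $u\phi(u)>0$ for $u\ne0$, we have $m^T\E\{\X\phi(\X^Tm)\}>0$. The limit is therefore nonzero. \hfill$\Box$

\end{document}
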